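# Dynamic Subgradient Methods without Good Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relax-and-cut methods dualize a working subset of a large family of constraints and revise it along the subgradient iterations. The convergence theory of Emiel and Sagastizábal eventually permits removals only at special "good steps". We keep their assumptions: a Slater point, divergent and square-summable stepsizes, and Sherali–Choi averaging. We show that the dual sequence converges however the constraints with zero multiplier are removed, and that its limit is optimal if the primal averages approach feasibility. We then study removal by aging, which may take place at every iteration. For recursive averages, slowly varying stepsizes and weights, and a maximum violation oracle, a grace period of $\tau$ iterations leaves a limiting infeasibility of at most $17G\tau^{-1/4}$, where $G$ bounds the Euclidean norm of the constraint vector. The exponent is sharp. Any grace period tending to infinity therefore makes the dual limit and all primal cluster points optimal. This conclusion fails for approximate oracles. We recover it with a longer grace period, or by restarting the average used for separation.

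## 1. Introduction

This paper concerns Lagrangian relaxation for problems of the form

$$
(P):\qquad \max\{C(p):\ p\in Q\subset\mathbb R^{m_p},\ \ g_j(p)\le0,\ j\in L\},\qquad L=\{1,\dots,n\},\tag{1}
$$

in either of two cases.

| | MILP | Convex |
|---|---|---|
| $C:\mathbb R^{m_p}\to\mathbb R$ | affine | concave |
| $g_j:\mathbb R^{m_p}\to\mathbb R$ | affine | convex |
| $Q$ | $\operatorname{conv}Q$ compact | convex and compact |

The dual problem is

$$
(D):\qquad f^*=\min_{x\ge0}f(x),\qquad f(x)=\max_{p\in Q}\{C(p)-\langle g(p),x\rangle\}.\tag{2}
$$

Replacing $Q$ by its convex hull leaves $f$ unchanged, so the primal target of a dual method is

$$
(P)_{\rm conv}:\qquad\max\{C(p):\ p\in\operatorname{conv}Q,\ g(p)\le0\}.\tag{3}
$$

We assume throughout that some point of $\operatorname{conv}Q$ satisfies all constraints strictly. The sublevel sets of $f$ in the nonnegative orthant are then compact.

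When $n$ is very large, only a working set $J\subset L$ is dualized. A separation oracle supplies new indices, and indices with zero multiplier are discarded. This approach goes back to Balas and Christofides [BC81]; see also Escudero, Guignard and Malik [EGM94]. In the non-delayed method of Lucena [Luc05], the working set is revised at every subgradient iteration.

Removals are the main obstacle to a convergence proof. The usual remedy, already found in the cutting-plane theory of Eaves and Zangwill [EZ71], is to allow them only after measurable progress. The bundle methods of Helmberg [Hel04] and of Belloni and Sagastizábal [BS09] remove constraints only at serious steps.

For subgradient methods, the closest result is that of Emiel and Sagastizábal [ES08]. After finitely many iterations, they allow removals only at *good steps*. At such a step the dual value sets a record, the oracle finds no new index, and an averaged normal vector passes a test. Their main theorem [ES08, Thm. 4.5] treats infinitely many good steps. It states that the dual sequence converges to a solution and that the primal cluster points *along the good steps* solve (3). We know of no later result for this scheme that lifts the restriction on removals.

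A simpler device is common in cut and column management [Ach07], [MSD26]. An index is discarded once it has been idle for a *grace period* of $\tau_\ell$ iterations, where $\ell$ is the iteration count. This is called *aging*. It involves no test of progress, so the theory above does not cover it.

We first show that, for the stepsizes and weights of [ES08], the dual sequence converges under *every* policy that removes only indices with zero multiplier. It follows that the main theorem of [ES08] needs neither the record test nor any further restriction on removals (Theorem 4.1 and Corollary 4.2).

We then determine when aging leads to optimality. Here the primal averages are recursive, with weights $w_i$ and partial sums $W_\ell$. By convergence we mean optimality of the dual limit and of all cluster points of the *entire* primal sequence.

- With a maximum violation oracle and slowly varying stepsizes and weights, the method converges whenever $\tau_\ell\to\infty$. A constant grace period $\tau$ leaves a limiting infeasibility $O(G\min\{\tau^{-1/4},\sqrt{n/\tau}\})$, with $G$ defined below (Theorem 4.4). The exponent $1/4$ is sharp.
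- With the approximate "smart" oracles of [ES08], the method converges if $W_{\ell-\tau_\ell}/W_\ell\to0$ (Theorem 4.6). For any approximation factor greater than one, it can fail if this ratio stays away from zero. For recursive averages, the theorem also extends the conclusion of [ES08] to the entire primal sequence of their own algorithm.
- With slowly varying stepsizes and weights, any $\tau_\ell\to\infty$ suffices for all smart oracles, provided separation is applied to a suitably restarted average (Theorem 4.8).

Section 2 collects facts that hold for any working sets, and Section 3 describes the oracles and the removal rule. The convergence theorems are in Section 4. Section 5 shows that their conditions are sharp, and some remarks close the paper.

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the sum norm. Intervals of iterations consist of integers. We set
$$
X(J)=\{x\ge0:\operatorname{supp}x\subset J\},\qquad v(p)=\max\{0,g_1(p),\dots,g_n(p)\},\qquad G=\max_{p\in\operatorname{conv}Q}|g(p)|.
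$$
Thus $f$ is $G$-Lipschitz, and $v$ is convex and at most $G$ on $\operatorname{conv}Q$.

## 2. Preliminary primal and dual results

### 2.1. The dynamic iteration

Start from $x^0\ge0$ and $J_{-1}\supset\operatorname{supp}x^0$. Iteration $\ell\ge0$ consists of the three blocks of [ES08].

**Primal block.** Find $p^\ell\in Q$ with $f(x^\ell)=C(p^\ell)-\langle g(p^\ell),x^\ell\rangle$, and form the convex combination $\hat\pi^\ell=\sum_{i=0}^\ell\omega_i^\ell p^i$.

**Constraints management block.** Obtain a set $I_\ell\subset L$ from the separation oracle, and choose a working set $J_\ell$ with

$$
\operatorname{supp}x^\ell\subset J_\ell.\tag{4}
$$

**Dual block.** Set $x^{\ell+1}=\operatorname{proj}_{X(J_\ell)}\big(x^\ell+\lambda_\ell g(p^\ell)\big)$.

We always assume that the stepsizes and the ratios $\mu_i^\ell=\omega_i^\ell/\lambda_i$ satisfy

$$
\lambda_\ell>0,\qquad\sum_\ell\lambda_\ell=\infty,\qquad\sum_\ell\lambda_\ell^2<\infty,\tag{5}
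$$

$$
\mu_0^\ell\le\dots\le\mu_\ell^\ell,\qquad\sup_\ell\mu_\ell^\ell<\infty,\qquad\lim_{\ell\to\infty}\mu_i^\ell=0\ \text{ for each }i.\tag{6}
$$

Condition (6) follows from the conditions of Sherali and Choi [SC96] imposed in [ES08, (7)–(8)].

### 2.2. Primal estimates

The first fact is standard [SC96], [LPS99], [ES08].

**Proposition 2.1.** *If $y^i\to y$, then $\sum_{i=0}^\ell\omega_i^\ell y^i\to y$ and $\sum_{i=0}^\ell\mu_i^\ell(y^{i+1}-y^i)\to0$.*

*Proof.* The first claim holds because $\omega_i^\ell\to0$ for each $i$. With $\mu_{-1}^\ell=0$, the second sum equals $\sum_{r=0}^\ell(\mu_r^\ell-\mu_{r-1}^\ell)(y^{\ell+1}-y^r)$. The coefficients are nonnegative and have bounded sum. Those with $r\le r_0$ add up to $\mu_{r_0}^\ell\to0$. The others multiply vectors that are uniformly small when $r_0$ is large. ∎

We call the weights *recursive* if

$$
\omega_i^\ell=\frac{w_i}{W_\ell},\qquad w_i>0,\qquad W_\ell=\sum_{i=0}^\ell w_i,\tag{7}
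$$

with $W_\ell=0$ for $\ell<0$. Put $\mu_i=w_i/\lambda_i$. Condition (6) then says that $\mu_i$ is nondecreasing and $\mu_\ell=O(W_\ell)$. In particular, $W_\ell\to\infty$ and $\max_{i\le\ell}w_i=o(W_\ell)$. Some results also need *slow variation*:

$$
\lambda_{\ell+1}/\lambda_\ell\to1,\qquad w_{\ell+1}/w_\ell\to1.\tag{8}
$$

For example, (5)–(8) hold for $\lambda_\ell=(\ell+1)^{-\alpha}$ with $1/2<\alpha\le1$, both for Shor's weights $w_\ell=\lambda_\ell$ [Sho85] and for $w_\ell=1$.

For recursive weights, define
$$
V_j^\ell=W_\ell\,g_j(\hat\pi^\ell),\qquad M_\ell=W_\ell\,v(\hat\pi^\ell),\qquad \Delta(s,t)=\Big|\sum_{i=s}^t\mu_i(x^{i+1}-x^i)\Big|,
$$
with $V_j^{-1}=M_{-1}=0$.

**Proposition 2.2.** *For recursive weights and $0\le s\le t$, the following hold.*

*(i) $V_j^t\le V_j^{s-1}+\sum_{i=s}^tw_ig_j(p^i)$. In particular, $M_t\le M_{t-1}+Gw_t$.*

*(ii) If $j\in J_s\cap\dots\cap J_t$, then $V_j^t\le M_{s-1}+\Delta(s,t)$.*

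*(iii) $\Delta(s,t)\le\mu_t\max_{s\le r\le t}|x^{t+1}-x^r|$.*

*Proof.* Item (i) follows from the convexity of $g_j$. For $j\in J_i$ we have $\lambda_ig_j(p^i)\le x_j^{i+1}-x_j^i$, so (i) gives (ii). For (iii), write the sum defining $\Delta(s,t)$ as $\mu_s(x^{t+1}-x^s)+\sum_{r=s+1}^t(\mu_r-\mu_{r-1})(x^{t+1}-x^r)$. ∎

### 2.3. Dual estimates

The projection is nonexpansive and $-g(p^\ell)\in\partial f(x^\ell)$. Hence

$$
|x^{\ell+1}-y|^2\le|x^\ell-y|^2+2\lambda_\ell\big(f(y)-f(x^\ell)\big)+\lambda_\ell^2G^2\qquad\text{for all }y\in X(J_\ell).\tag{9}
$$

By (4), this applies whenever $y\ge0$ and $\operatorname{supp}y\subset\operatorname{supp}x^\ell$. In particular, $|x^{\ell+1}-x^\ell|\le\lambda_\ell G$.

The next lemma provides a better point $y$ whose support cannot be removed while the iterates stay nearby.

**Lemma 2.3.** *For each $\varphi\in\mathbb R$ there is $\kappa\in(0,1)$ with the following property. If $x\ge0$ and $\delta:=\varphi-f(x)\in(0,\kappa]$, then there are $y\ge0$ and $\rho\in[\kappa\delta,\delta]$ such that*
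$$
|x-y|\le\rho,\qquad y_j>2\rho\ \text{ for all }j\in\operatorname{supp}y,\qquad f(y)\le f(x)-2\kappa\delta.
$$

*Proof.* Let $D\ge1$ bound the diameter of $\{x\ge0:f(x)\le\varphi\}$. There are finitely many values $f_F=\min_{X(F)}f$ with $F\subset L$. So there is $\gamma\in(0,1]$ such that $f_F<\varphi$ implies $f_F\le\varphi-2\gamma$. Set
$$
K=\frac{16\sqrt n\,D\max\{G,1\}}{\gamma},\qquad\kappa=\frac{\gamma K^{-n}}{32D}.
$$
Consider the $n+1$ disjoint intervals $(t/K,t]$ with $t\in\{\delta,\delta K^{-1},\dots,\delta K^{-n}\}$. One of them contains no coordinate of $x$; fix its $t$. Let $F=\{j:x_j>t\}$, and let $u$ equal $x$ on $F$ and zero elsewhere. Then $|x-u|\le\sqrt n\,t/K\le t/16$, and
$$
f(u)\le f(x)+\frac{\gamma t}{16D}<\varphi.
$$
Therefore $f_F\le\varphi-2\gamma\le f(x)-\gamma$. Let $z\in X(F)$ attain $f_F$, so that $|z-u|\le D$. Put
$$
\sigma=\frac t{8D},\qquad y=(1-\sigma)u+\sigma z,\qquad\rho=\frac t4.
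$$
We have $|x-y|\le t/16+t/8\le\rho$. Also $\operatorname{supp}y=F$, and $y_j\ge7t/8>2\rho$ on $F$. By convexity,
$$
f(y)\le f(x)+\frac{\gamma t}{16D}-\sigma\gamma=f(x)-\frac{\gamma t}{16D}\le f(x)-2\kappa\delta.
$$
Finally, $\delta K^{-n}\le t\le\delta$ gives $\kappa\delta\le\rho\le\delta$. ∎

## 3. Managing index sets

### 3.1. Separation oracles

Let $q^\ell$ be the point submitted to the oracle. Unless stated otherwise, $q^\ell=\hat\pi^\ell$.

A *maximum violation oracle* returns a set $I_\ell$ containing an index $j$ with $g_j(q^\ell)=v(q^\ell)$, whenever $v(q^\ell)>0$. Following [BS09] and [ES08], an oracle is *smart* with factor $\beta\ge1$ if

$$
I_\ell\subset J_{\ell-1}\quad\Longrightarrow\quad v(q^\ell)\le\beta\max\big(\{0\}\cup\{g_j(q^\ell):j\in J_{\ell-1}\}\big).\tag{10}
$$

This holds, for instance, if the oracle returns an index with $g_j(q^\ell)\ge v(q^\ell)/\beta$ whenever $v(q^\ell)>0$.

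### 3.2. Good steps

Define the normal vectors $\nu^i=g(p^i)-(x^{i+1}-x^i)/\lambda_i$ and their averages $\hat\nu^\ell=\sum_i\omega_i^\ell\nu^i$. In our indexing, a good step of [ES08] is an iteration at which $f(x^\ell)$ is a record and

$$
I_\ell\subset J_{\ell-1},\qquad\hat\nu_j^\ell\le\eta_\ell\ \text{ for all }j\in J_{\ell-1}.\tag{11}
$$

The tolerances $\eta_\ell$ tend to zero along the good steps.

In the rule displayed in [ES08], the normal average lags the separation point by one iteration. The proof there uses the same index for both, and we follow the proof. For recursive weights the readings are interchangeable, since $|\nu^i|\le2G$ gives $\hat\nu^\ell-\hat\nu^{\ell-1}\to0$.

### 3.3. Removal by aging

Let the grace periods $\tau_\ell\ge1$ be integers such that $\ell-\tau_\ell$ is nondecreasing. To include the rule of [ES08], we also allow a set $\mathcal P$ of iterations, called *purges*, at which ages are ignored. The *aging rule* requires

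$$
\operatorname{supp}x^\ell\subset J_\ell\subset J_{\ell-1}\cup I_\ell,\tag{12a}
$$

$$
\operatorname{supp}x^i\cup I_i\subset J_\ell\quad\text{whenever }\ell-\tau_\ell<i\le\ell\text{ and }[i,\ell]\cap\mathcal P=\emptyset,\tag{12b}
$$

$$
\mathcal P\text{ is finite, or }v(\hat\pi^\ell)\to0\text{ along }\mathcal P.\tag{12c}
$$

The main case is $\mathcal P=\emptyset$. At any iteration one may then drop every index that, in the last $\tau_\ell$ iterations, has neither been returned by the oracle nor had a positive multiplier. We call the working sets *minimal* if they are the smallest ones allowed by (12a)–(12b).

For recursive weights, (12c) and $W_\ell\to\infty$ give

$$
\max\big(\{0\}\cup\{M_a:a\in\mathcal P,\ a\le\ell\}\big)=o(W_\ell).\tag{13}
$$

## 4. Primal-dual convergence

We say that *the method converges* if $x^\ell$ tends to a solution of (2) and every cluster point of $\{\hat\pi^\ell\}$ solves (3). The first theorem reduces this to feasibility. It makes no assumption on the oracle.

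**Theorem 4.1 (Arbitrary removals).** *Assume only (4)–(6).*

*(i) The sequence $x^\ell$ converges to a point $x^\infty$.*

*(ii) For any solution $x^*$ of (2),*
$$
\liminf_\ell C(\hat\pi^\ell)\ge f(x^\infty)\ge f^*,\qquad f(x^\infty)-f^*\le|x^*|_1\liminf_\ell v(\hat\pi^\ell).
$$

*(iii) If $v(\hat\pi^\ell)\to0$ along a subsequence, then $x^\infty$ solves (2) and all cluster points of that primal subsequence solve (3). In particular, the method converges if and only if $v(\hat\pi^\ell)\to0$.*

*Proof.* (i) Let $\varphi=\liminf f(x^\ell)$. Inequality (9) with $y=0$ and (5) give $\varphi\le f(0)$. Set
$$
\delta_i=\max\{0,\varphi-f(x^i)\},\qquad\varepsilon_i=\lambda_i^2G^2,
$$
so that $\delta_i\to0$. The main step is to prove $\sum\lambda_i\delta_i<\infty$.

Take $\kappa$ from Lemma 2.3. We claim that for every large $a$ there is $b>a$ such that

$$
\sum_{i=a}^{b-1}\lambda_i\delta_i\le\frac{\delta_b^2-\delta_a^2}{\kappa^2}+\frac{3E}{\kappa^4},\qquad\text{where }E=\sum_{i=a}^{b-1}\varepsilon_i.\tag{14}
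$$

If $\delta_a=0$, take $b=a+1$. Otherwise put $\delta=\delta_a$, and apply the lemma at $x^a$ to obtain $y$ and $\rho$. Let $b>a$ be the first index, possibly infinite, at which
$$
\text{(A)}\quad\delta_b\ge(1+\kappa)\delta\qquad\text{or}\qquad\text{(B)}\quad\sum_{i=a}^{b-1}\varepsilon_i>3\rho^2.
$$
For $a\le i<b$, the failure of (A) gives $f(x^i)\ge f(x^a)-\kappa\delta\ge f(y)+\kappa\delta$. If moreover $|x^i-y|\le2\rho$, then $\operatorname{supp}y\subset\operatorname{supp}x^i$, and (9) gives
$$
|x^{i+1}-y|^2\le|x^i-y|^2-2\kappa\delta\lambda_i+\varepsilon_i.
$$
We have $|x^a-y|\le\rho$, and (B) fails before $b$. By induction, $|x^i-y|\le2\rho$ and the last inequality hold for all $a\le i<b$. Summation yields $2\kappa\delta\sum_{i=a}^{b-1}\lambda_i\le\rho^2+E$, so $b$ is finite by (5). Since $\delta_i\le2\delta$ in this range and $\rho\le\delta$,
$$
\sum_{i=a}^{b-1}\lambda_i\delta_i\le\frac{\delta^2+E}{\kappa}.
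$$
In case (A), $\kappa\delta^2\le\delta_b^2-\delta_a^2$. In case (B), $\delta^2\le E/\kappa^2$. In both cases $\kappa\delta^2\le\delta_b^2-\delta_a^2+2E/\kappa^2$, which proves (14).

Apply (14) repeatedly, each time starting at the previous $b$. The squared terms telescope, so $\sum\lambda_i\delta_i<\infty$.

We finish with the local argument of [ES08, Lemma 4.4]. By compactness of sublevel sets, there is a cluster point $\bar x$ with $f(\bar x)=\varphi$. Let $r>0$ be smaller than every positive coordinate of $\bar x$. Choose $a$ such that
$$
|x^a-\bar x|^2+\sum_{i\ge a}(2\lambda_i\delta_i+\varepsilon_i)<r^2.
$$
While $|x^i-\bar x|<r$, inequality (9) applies with $y=\bar x$. By induction, $|x^i-\bar x|<r$ for all $i\ge a$. As $r$ can be arbitrarily small, $x^\ell\to\bar x$.

(ii) The definition of $p^i$ and nonexpansiveness give
$$
|x^{i+1}|^2-|x^i|^2\le2\lambda_i\big(C(p^i)-f(x^i)\big)+\lambda_i^2G^2.
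$$
Multiply by $\mu_i^\ell/2$, sum over $i$, and use the concavity of $C$:
$$
C(\hat\pi^\ell)\ge\sum_{i=0}^\ell\omega_i^\ell\Big(f(x^i)-\frac{\lambda_iG^2}2\Big)+\frac12\sum_{i=0}^\ell\mu_i^\ell\big(|x^{i+1}|^2-|x^i|^2\big).
$$
By (i) and Proposition 2.1, the right side tends to $f(x^\infty)$. The second estimate follows because $C(p)\le f^*+|x^*|_1v(p)$ on $\operatorname{conv}Q$.

(iii) By (ii), $f(x^\infty)=f^*$. Each cluster point in question is feasible for (3) and has value at least $f^*$, so it is optimal by weak duality. The converse in the last assertion follows from the compactness of $\operatorname{conv}Q$. ∎

The next statement contains [ES08, Thm. 4.5].

**Corollary 4.2.** *Assume (4)–(6) and a smart oracle. Suppose that (11) holds along an infinite set of iterations on which $\eta_\ell\to0$. Then $v(\hat\pi^\ell)\to0$ along that set, the corresponding primal cluster points solve (3), and $x^\ell$ converges to a solution of (2).*

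*Proof.* By convexity, $g(\hat\pi^\ell)\le\hat\nu^\ell+\sum_i\mu_i^\ell(x^{i+1}-x^i)$. The sum tends to zero by Theorem 4.1(i) and Proposition 2.1. Now apply (11), (10) and Theorem 4.1(iii). ∎

To obtain feasibility without testing for it, we must control the oscillation of the multipliers during a grace period. Assume (7) and (8), and fix an integer $h\ge1$. Define the blocks $B_k=[kh,(k+1)h-1]$, and put
$$
A_k=B_{k-1}\cup B_k,\qquad m_k=\min_{i\in A_k}f(x^i),\qquad\bar\mu_k=\max_{i\in B_k}\mu_i.
$$
For $k\ge3$, put also
$$
\bar\lambda_k=\max_{i\in A_{k-2}\cup A_k}\lambda_i,\qquad\Omega_k=h\bar\lambda_k\bar\mu_k,\qquad\theta_k=\frac{m_{k-2}-m_k+3\bar\lambda_kG^2}{h\bar\lambda_k}.
$$
Call $B_k$ *regular* if every $i\in A_{k-2}\cup A_k$ satisfies $i\notin\mathcal P$, $\tau_i\ge4h$ and $\lambda_i\ge\bar\lambda_k/2$.

Aging makes recent iterates admissible reference points in (9). Such reference points are familiar from last-iterate analysis [SZ13]. We combine them with a count of large jumps, a device from the theory of variation estimates [Bou89].

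**Lemma 4.3.** *Assume (5)–(8) and (12).*

*(i) If $B_k$ is regular, then $\theta_k>0$, and any $N$ disjoint intervals $[s_q,t_q]\subset B_k$ satisfy*
$$
\sum_{q=1}^N\Delta(s_q,t_q)\le14\,\Omega_k\sqrt{N\theta_k}.
$$

*(ii) As $\ell\to\infty$, uniformly over $3\le k_1\le k_2$ with $B_{k_2}\subset[0,\ell]$,*
$$
\sum_{k=k_1}^{k_2}\Omega_k\le(1+o(1))W_\ell,\qquad\sum_{k=k_1}^{k_2}\Omega_k\theta_k\le\Big(\frac{3G^2}h+o(1)\Big)W_\ell.
$$

*Proof.* (i) Write $\bar\lambda=\bar\lambda_k$. By (12b), $x^r\in X(J_i)$ for all $r\le i$ in $A_{k-2}\cup A_k$. So (9) gives

$$
|x^t-x^r|^2\le\sum_{i=r}^{t-1}\Big(2\lambda_i\big(f(x^r)-f(x^i)\big)+\bar\lambda^2G^2\Big),\qquad(k-3)h\le r\le t\le(k+1)h.\tag{15}
$$

Take $t=(k+1)h$ and $r\in A_{k-2}$ with $f(x^r)=m_{k-2}$. The differences $f(x^r)-f(x^i)$ with $i\in A_{k-2}$ are nonpositive. Therefore
$$
\sum_{i\in A_k}\lambda_i\big(f(x^i)-m_{k-2}\big)\le2h\bar\lambda^2G^2\le2\bar\lambda G^2\sum_{i\in A_k}\lambda_i.
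$$
By the definition of $\theta_k$, this implies
$$
0\le\sum_{i\in A_k}\lambda_i\big(f(x^i)-m_k\big)\le\bar\lambda(h\theta_k-G^2)\sum_{i\in A_k}\lambda_i.
$$
Thus $\theta_k>0$ and $\sum_{i\in A_k}(f(x^i)-m_k)\le4h\bar\lambda(h\theta_k-G^2)$.

For $r\in A_k$ define $d_r=2\bar\lambda(f(x^r)-m_k)+\bar\lambda^2G^2$. The last bound and (15) give

$$
\sum_{r\in A_k}d_r\le8(h\bar\lambda)^2\theta_k,\qquad|x^t-x^r|^2\le(t-r)d_r\quad\text{for }r\le t\le(k+1)h.\tag{16}
$$

Suppose that $K$ disjoint intervals $[a_q,b_q]\subset B_k$, listed in increasing order, all satisfy $|x^{b_q+1}-x^{a_q}|\ge c$. Put $a_0=a_1-h$, $a_{K+1}=a_K+h$ and $l_q=a_q-a_{q-1}$. Then $b_q+1\le a_{q+1}$ and $(a_{q-1},a_q]\subset A_k$ for $1\le q\le K$. For $r\in(a_{q-1},a_q]$, the triangle inequality and (16) give $c^2\le4(a_{q+1}-r)d_r$. Hence
$$
\sum_{r\in A_k}d_r\ge\frac{c^2}4\sum_{q=1}^K\ \sum_{r=a_{q-1}+1}^{a_q}\frac1{a_{q+1}-r}\ge\frac{c^2}4\sum_{q=1}^K\ln\Big(1+\frac{l_q}{l_{q+1}}\Big)\ge\frac{c^2K\ln2}4.
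$$
The last step uses $1+u\ge2\sqrt u$ and $l_1=l_{K+1}=h$. By (16), $c\le7h\bar\lambda\sqrt{\theta_k/K}$.

So in any disjoint family of intervals of $B_k$, the $K$th largest displacement is at most $7h\bar\lambda\sqrt{\theta_k/K}$. By Proposition 2.2(iii), $\Delta(s_q,t_q)$ is at most $\bar\mu_k$ times the displacement over some subinterval of $[s_q,t_q]$. The claim follows from $\sum_{K\le N}K^{-1/2}\le2\sqrt N$.

(ii) By (8), $\Omega_k/\sum_{i\in B_k}w_i\to1$. This gives the first bound. Next let $z_k=m_{k-1}+m_k-2f(x^\infty)$, which tends to zero by Theorem 4.1. Then
$$
\Omega_k\theta_k=\bar\mu_k(z_{k-1}-z_k)+\frac{3G^2}h\Omega_k,
$$
and
$$
\sum_{k=k_1}^{k_2}\bar\mu_k(z_{k-1}-z_k)=\bar\mu_{k_1}z_{k_1-1}+\sum_{k=k_1}^{k_2-1}(\bar\mu_{k+1}-\bar\mu_k)z_k-\bar\mu_{k_2}z_{k_2}.
$$
For any $\epsilon>0$, the finitely many terms with $|z_k|>\epsilon$ contribute $O(1)$. The others contribute at most $2\epsilon\mu_\ell$. Since $\mu_\ell=O(W_\ell)$, the sum is $o(W_\ell)$ uniformly. ∎

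**Theorem 4.4 (Maximum violation oracle).** *Assume (5)–(8), the aging rule (12), and a maximum violation oracle. If $\tau_\ell\ge\tau\ge1$ for all large $\ell$, then*

$$
\limsup_{\ell\to\infty}v(\hat\pi^\ell)\le G\min\Big\{\frac{17}{\tau^{1/4}},\ 130\sqrt{\frac n\tau}\Big\},\tag{17}
$$

*and $f(x^\infty)-f^*$ is at most $|x^*|_1$ times this bound. If $\tau_\ell\to\infty$, however slowly, the method converges.*

*Proof.* The bound is trivial for $\tau<4$. Otherwise take $h=\lfloor\tau/4\rfloor$; as we may round $\tau$ up to an integer first, we can assume $h\ge\tau/7$.

Fix a regular block $B_k$, and write $M^-=M_{kh-1}$ and $u=M_{(k+1)h-1}-M^-$. We claim that

$$
u\le\Omega_k\min\big\{\sqrt{56G}\,\theta_k^{1/4},\ 28\sqrt{n\theta_k}\big\}.\tag{18}
$$

We may suppose $u>0$. We follow the most violated index backwards, starting from $t_1=(k+1)h-1$.

Given $t_q\in B_k$ with $M_{t_q}>M^-+u/2$, choose $j_q\in I_{t_q}$ with $V_{j_q}^{t_q}=M_{t_q}$. Let $s_q$ be the first iteration of $B_k$ at which the oracle returns $j_q$. By (12b), $j_q$ is in the working set throughout $[s_q,t_q]$. Proposition 2.2(ii) gives
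$$
M_{t_q}\le M_{s_q-1}+\Delta(s_q,t_q).
$$
If $M_{s_q-1}\le M^-+u/2$, stop and put $N=q$. Otherwise $s_q>kh$, and we continue with $t_{q+1}=s_q-1$.

The intervals are disjoint. The indices $j_1,\dots,j_N$ are distinct, because $j_q$ is not returned in $B_k$ before $s_q$. Adding the inequalities and using Lemma 4.3(i), we obtain

$$
u/2\le14\,\Omega_k\sqrt{N\theta_k}.\tag{19}
$$

Since $N\le n$, this proves the second bound in (18). For the first, Proposition 2.2(i) gives, for each $q$,
$$
u/2<V_{j_q}^{t_q}-V_{j_q}^{kh-1}\le\sum_{i\in B_k}w_i|g_{j_q}(p^i)|.
$$
By the triangle inequality in $\mathbb R^N$, we have $\sqrt N\,u/2\le G\sum_{i\in B_k}w_i\le G\Omega_k$. Multiplying this by (19) gives $u^2\le56G\Omega_k^2\sqrt{\theta_k}$. This proves (18).

Now choose $\ell_0$ beyond which $\tau_i\ge\tau$ and the stepsizes vary by at most a factor two over any $4h$ consecutive iterations. For $\ell>\ell_0$, let $a$ be the largest element of $\{\ell_0\}\cup(\mathcal P\cap[0,\ell])$. By (13), $M_a=o(W_\ell)$.

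The blocks $B_k$ with $A_{k-2}\cup A_k\subset(a,\ell]$ are consecutive and regular. They cover all but at most $5h$ iterations of $(a,\ell]$. By Proposition 2.2(i), the uncovered iterations raise $M$ by $o(W_\ell)$ in total. Sum (18) over the blocks, and apply Hölder's inequality and Lemma 4.3(ii):
$$
\limsup_\ell\frac{M_\ell}{W_\ell}\le G\min\Big\{\sqrt{56}\Big(\frac3h\Big)^{1/4},\ 28\sqrt{\frac{3n}h}\Big\}.
$$
Since $h\ge\tau/7$, this gives (17). The remaining claims follow from Theorem 4.1. ∎

For smart oracles, we count changes of the working set instead. For an interval $T$ of iterations, define
$$
\Gamma(T)=G\max_{i\in T}w_i+\max_{[s,t]\subset T}\Delta(s,t).
$$

**Lemma 4.5.** *Assume (5)–(7), (12), and a smart oracle with factor $\beta$. If $T=(a,\ell]$ is nonempty, contains no purge, and satisfies $\ell-\tau_\ell\le a$, then*
$$
M_\ell\le\beta^{2n+1}\big(M_a+(2n+1)\Gamma(T)\big).
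$$

*Proof.* An index that enters the working set during $T$ was returned by the oracle, by (12a). By (12b), it then stays until $\ell$. So each index leaves at most once and enters at most once, and at most $2n$ iterations $i\in T$ have $J_i\ne J_{i-1}$. At each of these, $M_i\le M_{i-1}+Gw_i$.

The other iterations form at most $2n+1$ maximal intervals $[s,t]$. On such an interval $J_{s-1}=\dots=J_t$, so $I_t\subset J_t=J_{t-1}$. By (10) and Proposition 2.2(ii), $M_t\le\beta(M_{s-1}+\Delta(s,t))$. Composing these estimates proves the lemma. ∎

**Theorem 4.6 (Smart oracles).** *Assume (5)–(7), the aging rule (12), and a smart oracle. If $W_{\ell-\tau_\ell}/W_\ell\to0$, the method converges.*

*Proof.* By Theorem 4.1(i) and Proposition 2.1, $\Delta(0,t)=o(W_t)$. Since $W_t$ increases to infinity, the triangle inequality gives $\Gamma([0,\ell])=o(W_\ell)$.

Let $a$ be the largest element of $\{-1,\ell-\tau_\ell\}\cup(\mathcal P\cap[0,\ell])$. From (13) and $M_i\le GW_i$ we get $M_a=o(W_\ell)$. Either $a=\ell$, or Lemma 4.5 applies to $(a,\ell]$. In both cases $M_\ell=o(W_\ell)$, and Theorem 4.1(iii) concludes the proof. ∎

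**Corollary 4.7 (Removal at good steps).** *Assume (5)–(7) and a smart oracle. Then the algorithm of [ES08], with vanishing tolerances, converges. In particular, all cluster points of its entire primal sequence solve (3).*

*Proof.* Take $\tau_\ell=\ell+1$. Let $\mathcal P$ consist of the good steps and the finitely many initial iterations with free removal. Conditions (12a) and (12b) hold by construction, and (12c) holds by Corollary 4.2. Apply Theorem 4.6. ∎

Theorem 4.6 requires long grace periods. They can be avoided by changing the separation point. Partition the iterations into consecutive *rounds* whose lengths tend to infinity, in such a way that $\ell-\tau_\ell<\min T$ for each $\ell$ in a round $T$. If $\tau_\ell\to\infty$, one can give the round starting at $s$ the length $\min_{i\ge s}\tau_i$. For $\ell\in T$, submit to the oracle the point

$$
q^\ell=\frac{\sum_{i\in T,\,i\le\ell}w_ip^i}{\sum_{i\in T,\,i\le\ell}w_i}.\tag{20}
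$$

The primal output is still $\hat\pi^\ell$.

**Theorem 4.8 (Restarted separation).** *Assume (5)–(8) and the aging rule (12), with $\mathcal P$ finite and $\tau_\ell\to\infty$. If a smart oracle is applied to the points (20), the method converges.*

*Proof.* Given $\ell$, truncate the current round at $\ell$. For a round $T$, let $w(T)$ be its total weight and $q_T$ its weighted average. Proposition 2.2 and Lemma 4.5 apply unchanged to averages that start at the beginning of $T$, with initial value $M_a=0$. Put $K=(2n+1)\beta^{2n+1}$. Only finitely many rounds contain a purge, so the convexity of $v$ gives
$$
W_\ell\,v(\hat\pi^\ell)\le\sum_Tw(T)\,v(q_T)\le O(1)+K\sum_T\Gamma(T).
$$

Fix $h\ge1$. All sufficiently late blocks $B_k$ are regular. A subinterval of $T$ consists of whole blocks and at most $2h$ other iterations, and $\Delta(i,i)\le Gw_i$. For all late rounds, Lemma 4.3(i) with $N=1$ therefore gives
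$$
\Gamma(T)\le(2h+1)G\max_{i\in T}w_i+14\sum_{B_k\subset T}\Omega_k\sqrt{\theta_k}.
$$
For complete rounds, (8) and the growth of their lengths give $\max_{i\in T}w_i=o(w(T))$. For the truncated round, $\max_{i\in T}w_i=o(W_\ell)$. So the first terms add up to $o(W_\ell)$.

The Cauchy–Schwarz inequality and Lemma 4.3(ii) now yield $\limsup v(\hat\pi^\ell)\le14KG\sqrt{3/h}$. Let $h\to\infty$ and apply Theorem 4.1(iii). ∎

## 5. Sharpness of the conditions

The examples below have finite $Q$, affine data and a Slater point. A *run* is any sequence of iterations permitted by the rules, including a choice among tied solutions of the subproblems and of the separation problem.

We first show that no oracle of bounded output can compensate for a bounded grace period.

**Proposition 5.1.** *Suppose that $\tau_\ell\le\tau$, that $\sup_\ell\lambda_\ell/\lambda_{\ell+1}<\infty$, and that the oracle returns at most $k$ indices per iteration. There is a problem with the following property. For every such oracle and any separation points, some run with minimal working sets and no purges has a nonoptimal dual limit and satisfies $v(\hat\pi^\ell)\ge1/2$ for all $\ell$.*

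*Proof.* Choose an integer $K\ge1$ with $\lambda_\ell\le K\lambda_{\ell+1}$ for all $\ell$. Put $s=k(\tau+1)$ and $n=2(K+1)s$, and define
$$
Q=\Big\{(p,u)\in\{0,1\}^n\times\{0,1\}:\sum_jp_j\le s+nu\Big\},\qquad C=-u,\qquad g_j=1-(K+1)p_j.
$$
The all-ones vector is a Slater point. For $x\ge0$, the Lagrangian is $-u-|x|_1+(K+1)\langle p,x\rangle$. If a set of at most $s$ indices contains $\operatorname{supp}x$, its indicator, with $u=0$, is a maximizer.

Start from $x^0=0$ and $J_{-1}=\emptyset$, and at iteration $\ell$ use the indicator of $J_{\ell-1}$. We check by induction that this is allowed, that $\operatorname{supp}x^{\ell+1}\subset I_\ell$, and that the coordinates of $x^{\ell+1}$ are at most $\lambda_\ell$.

On $J_{\ell-1}$ we have $g_j=-K$, so these multipliers become zero. On $J_\ell\setminus J_{\ell-1}\subset I_\ell$, the multipliers become $\lambda_\ell$. By minimality, $J_\ell\subset\bigcup_{\ell-\tau\le i\le\ell}I_i$, which has at most $s$ elements. This completes the induction.

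Thus $x^\ell\to0$. We have $f(0)=0$, whereas $f<0$ at the point with all coordinates equal to $1/((K+1)n)$. Finally, every primal average has a coordinate $p_j\le s/n$, and for that index $g_j\ge1/2$. ∎

The next example matches (17). Its Lagrangian subproblems have unique solutions.

**Proposition 5.2.** *Let $\tau$ and $N$ be integers with $1\le N\le\sqrt\tau$. There are a problem with $n=N+1+4\lceil8\ln(10\tau)\rceil$ constraints and a run satisfying the hypotheses of Theorem 4.4, with $\tau_\ell=\tau$ and $w_\ell=\lambda_\ell$, such that*
$$
\lim_\ell v(\hat\pi^\ell)\ge\frac G{60}\sqrt{\frac N\tau}.
$$

Taking $N=\lfloor\sqrt\tau\rfloor$ gives the lower bound $G\tau^{-1/4}/85$. For $\ln\tau\le N\le\sqrt\tau$ we have $n=O(N)$, so in that range the second bound in (17) is also sharp up to an absolute constant.

*Proof.* Put $h=\lceil\tau/N\rceil\ge N$, $\alpha=1/(3\sqrt h)$ and $H=2\tau+4Nh$. Then $H$ is even and $H\le\min\{6Nh,10\tau\}$. The run will consist of periods of $H$ iterations, with $\lambda_\ell=w_\ell=1/(1+\lfloor\ell/H\rfloor)$. Put $\lambda_{-1}=1$.

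Let $Q$ consist of $H+1$ unit vectors, denoted $e_s$ for $s\in\mathbb Z/H\mathbb Z$ and $e_*$. We define linear functions $C$ and $g_j$ by their values on $Q$. Set $C(e_s)=0$, $C(e_*)=-1$ and $g_j(e_*)=-1/(nh)$ for all $j$. Thus $e_*$ is a Slater point.

There are $N+1$ *main* constraints. The table gives their nonzero values at $e_0,\dots,e_{H-1}$, in order, and the index that the oracle will return. The pair of phases "rise $k$, fall $k$" is executed for $k=1,\dots,N$.

| Phase | Length | Nonzero main values | Index returned |
|---|---|---|---|
| first wait | $\tau$ | none | $1$ |
| rise $k$ | $h$ | $g_j=\alpha$ for $k\le j\le N+1$ | $k$ |
| fall $k$ | $h$ | $g_k=-\alpha$ | $k+1$ |
| second wait | $\tau$ | none | $N+1$ |
| catch-up | $2Nh$ | $g_j=\alpha(N+1-j)/(2N)$ for $j\le N$ | $N+1$ |

The other constraints form a *clock* that forces $p^\ell=e_{\ell\bmod H}$. Let $m=\lceil8\ln(10\tau)\rceil$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}\le1/H$ of $\{0,1\}^m$. So we can greedily choose $H$ words $c_s$ with pairwise distances greater than $m/4$. Index the $4m$ clock constraints by $\{0,1\}\times\{1,\dots,m\}\times\{0,1\}$, and let $a_s$ be $m^{-1/2}$ times the indicator of $\{(s\bmod2,\,i,\,c_s(i)):1\le i\le m\}$. Then
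$$
|a_s|=1,\qquad\langle a_s,a_{s+1}\rangle=0,\qquad0\le\langle a_s,a_t\rangle\le\tfrac34\quad(s\ne t).
$$
Define the clock part of $g(e_s)$ to be $a_{s+1}-2a_s$. It follows that $G^2\le5+(N+1)\alpha^2\le47/9$.

The clock constraints stay in the working set permanently. Their multipliers start at $a_0$, and the main multipliers start at zero. The iterations of finitely many initial periods are purges, during which no main constraint is dualized. Afterwards, main constraints are kept only as long as (12) requires. We verify the run by simultaneous induction on three points.

*Subproblems.* At an iteration $\ell\equiv s\pmod H$, the clock multiplier is $\lambda_{\ell-1}a_s$. At most one main multiplier is positive, and it is at most $h\alpha\lambda_\ell$. The clock contributes $2\lambda_{\ell-1}$ to the Lagrangian at $e_s$, and at most $\frac32\lambda_{\ell-1}$ at any other $e_t$. The main contribution has absolute value at most $h\alpha^2\lambda_\ell\le\lambda_{\ell-1}/9$. The Lagrangian at $e_*$ is nonpositive, since $|x^\ell|_1\le nh$. So $e_s$ is the unique maximizer. As $\lambda_{\ell-1}\le2\lambda_\ell$, the next clock multiplier is $\lambda_\ell a_{s+1}$.

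*Oracle.* Suppose all main values $V_j$ equal $Z$ at the start of a period with stepsize $\lambda$. During rise $k$, the indices $k,\dots,N+1$ share the largest value. During fall $k$, the indices $k+1,\dots,N+1$ do so. After the last fall, $V_j=Z+(j-1)h\alpha\lambda$. The catch-up phase brings all main values to $Z+Nh\alpha\lambda$, and $N+1$ remains a maximizer.

So the main values tend to infinity. The clock values $V_j$ never exceed $H$, because each complete period contributes a nonpositive amount. We end the initial purges at the start of a period with $Z>H$. From then on, the index in the table is a most violated one.

*Main multipliers.* During rise $k$, the indices $j>k$ are outside the working set, because they have been idle since the period began. During the catch-up phase, the indices $j\le N$ are outside it because of the second wait. So the only movement is that of $x_k$, which climbs to $h\alpha\lambda$ in rise $k$ and returns to zero in fall $k$.

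Each period adds $Nh\alpha\lambda$ to the main values and $H\lambda$ to $W_\ell$. Hence
$$
\lim_\ell v(\hat\pi^\ell)=\frac{Nh\alpha}H\ge\frac1{18\sqrt h}\ge\frac1{18}\sqrt{\frac N{2\tau}}\ge\frac G{60}\sqrt{\frac N\tau}.\qquad∎
$$

The last example shows that arbitrarily small inexactness in the oracle changes the required grace period.

**Proposition 5.3.** *Assume (5)–(7). Let $\beta>1$, and suppose $\liminf W_{\ell-\tau_\ell}/W_\ell>0$. There are a problem and a run with minimal working sets, finitely many purges, and a smart oracle of factor $\beta$ applied to $\hat\pi^\ell$, such that the dual limit is not optimal and $\inf_\ell v(\hat\pi^\ell)>0$.*

*Proof.* Choose $b\in(1,\beta)$, and choose $n\ge3$ such that $W_{\ell-\tau_\ell}>b^{2-n}W_\ell$ for all large $\ell$. Take
$$
Q=\{e_1,\dots,e_n,-\mathbf 1\}\subset\mathbb R^n,\qquad C(p)=\sum_jp_j,\qquad g_j(p)=p_j,
$$
where $\mathbf 1$ is the all-ones vector and constraint indices are read modulo $n$. The point $-\mathbf 1$ is a Slater point, and $f(\mathbf 1)=0<1=f(0)$. At $x=0$, every $e_j$ is a maximizer.

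Let epoch $k$ consist of the iterations with $b^k\le W_\ell<b^{k+1}$. Start from $x^0=0$, and in epoch $k$ choose $p^\ell=e_{k+1}$. Before a large iteration $\ell_0$, let the oracle return a most violated index, and purge so that $J_\ell=\emptyset$. From $\ell_0$ on, let $I_\ell=\{k\}$ in epoch $k$.

Since $w_\ell/W_\ell\to0$, epoch $k$ has total weight $(b-1+o(1))b^k$. The total weight of the epochs $k,k-n,k-2n,\dots$ is therefore
$$
S_k=\Big(\frac{b-1}{1-b^{-n}}+o(1)\Big)b^k.
$$
In a late epoch $k$, we have $V_k^\ell=S_{k-1}$ and $M_\ell\le S_k\le\beta S_{k-1}$. So the oracle is smart with factor $\beta$ when $\ell_0$ is large.

At an iteration $\ell\ge\ell_0$ of epoch $k$, any return of the index $k+1$ since $\ell_0$ took place in an epoch numbered at most $k+1-n$. The corresponding iteration $i$ satisfies $W_i<b^{k+2-n}\le b^{2-n}W_\ell<W_{\ell-\tau_\ell}$. Thus $k+1\notin J_\ell$, and by induction $x^\ell=0$ for all $\ell$. Every $\hat\pi^\ell$ lies in the unit simplex, so $v(\hat\pi^\ell)\ge1/n$. ∎

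Theorems 4.4 and 4.6, with Propositions 5.1 and 5.3, give two exact thresholds.

**Corollary 5.4.** *Fix stepsizes and weights satisfying (5)–(8), and consider the aging rule with separation at $\hat\pi^\ell$.*

*(i) Suppose $\tau_\ell$ is nondecreasing. All runs with a maximum violation oracle converge, on all problems, if and only if $\tau_\ell\to\infty$.*

*(ii) Suppose $\beta>1$ and $W_{\ell-\tau_\ell}/W_\ell$ has a limit. All runs with a smart oracle of factor $\beta$ converge, on all problems, if and only if that limit is zero.*

## Concluding Remarks

Under (4)–(6), removing constraints cannot prevent the dual sequence from converging, and optimality can fail only through primal infeasibility. Under (5)–(8), aging alone rules this out in three situations:

- the oracle finds a most violated constraint and $\tau_\ell\to\infty$;
- the oracle is smart and $W_{\ell-\tau_\ell}/W_\ell\to0$;
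- the oracle is smart, separation is restarted as in (20), and $\tau_\ell\to\infty$.

None of these requires record values, normal vectors or tolerances. For uniform weights, the second condition asks the method to remember almost its whole history. By Proposition 5.3, inexact separation at $\hat\pi^\ell$ cannot in general afford to forget a fixed fraction of it. Restarting removes this requirement at the cost of storing one more primal vector.

The results are asymptotic, and they do not bound the size of the working set. The first bound in (17) depends on $n$ only through $G$, but the constants in our proofs for smart oracles are exponential in $n$ when $\beta>1$. We do not know whether another choice of separation points gives a bound like (17) for such oracles.
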